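\documentclass[11pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{Polyak's momentum removes the sub-gradient bound from the convergence rate of the stochastic gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On an $m$-strongly convex function with sub-gradients bounded by $\sqrt M$ and noise variance $\sigma^2$, the stochastic sub-gradient method has mean-squared error at most $(M+\sigma^2)/(m^2N)$ after $N$ updates. The known guarantees for Polyak's momentum are no better. We prove that momentum is in fact better in the worst case, by a factor that can be arbitrarily large. Suppose that the dimension is fixed, the minimizer is interior, and the noise is non-degenerate (any i.i.d.\ additive noise with a bounded density qualifies). Then the unmodified method, with a constant momentum weight $\eta$ and step-sizes of order $1/j$, has error at most $(\sigma^2+o(1))/(m^2N)$ for all large $N$. The $o(1)$ term vanishes as $\eta\to1$, uniformly over all such functions, smooth or not. For Gaussian noise, no algorithm has a smaller constant. Without momentum, the worst-case error is at least of order $M/(m^2N)$ for every admissible step-size sequence, with or without averaging, already in dimension two. The same separation holds for the ``constant-and-drop'' learning rate. The proof uses the entropy of the iterates to show that a Bregman term, which the usual analysis discards, cancels the squared sub-gradient on average.
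\end{abstract}

\section{Introduction}

Consider the problem $\min_{\theta\in D}f(\theta)$, where $D\subset\R^n$ is convex and $f$ is strongly convex but possibly non-smooth. At $\theta_j$ we observe an unbiased estimate $g_j$ of a sub-gradient $s_j\in\partial f(\theta_j)$. With $P_D$ the orthogonal projection onto $D$, the stochastic gradient method (SG) is
\begin{align}\label{SG}
\theta_{j+1}=P_D(\theta_j-t_jg_j).
\end{align}
Adding Polyak's momentum \cite{polyak} with weight $\eta<1$ gives the method SGM:
\begin{align}\label{SGM}
\theta_{j+1}=P_D\big(\theta_j-t_jg_j+\eta(\theta_j-\theta_{j-1})\big),\qquad \theta_{-1}=\theta_0\in D.
\end{align}
The classical guarantee for SG with $t_j=\frac1{m(j+2)}$ is
\begin{align}\label{classical}
E\{\|\theta_N-\theta^*\|^2\}\le\frac{M+\sigma^2}{m^2N}.
\end{align}
The two terms of the numerator have different origins. The variance $\sigma^2$ is a statistical cost. The squared sub-gradient bound $M$ is the cost of zigzagging across a sharp ravine, where sub-gradients stay large arbitrarily close to the minimizer. A larger mini-batch reduces $\sigma^2$ but does not reduce $M$.

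Hwang \cite{hwang} studied SGM on this class with separately chosen sequences of step-size and momentum weight, and obtained bounds that at best match those of SG. That paper ends by asking why momentum is nevertheless preferred in practice. Two of its proposed explanations are that ravines hold back SG but not SGM, and that SGM has a smaller worst-case constant. We prove both for strongly convex problems in fixed dimension with non-degenerate noise, and we identify the constant: momentum close to one deletes $M$ from Eq.~(\ref{classical}).

\subsection{Assumptions and contributions}

We write $\|\cdot\|$ for the Euclidean norm, $\theta^*$ for the minimizer, $f^*=f(\theta^*)$, and $G^2=M+\sigma^2$. The letter $C$ denotes an absolute constant that may change from line to line.

\medskip\noindent\textbf{Assumptions}

\smallskip\noindent Assumption 1. The set $D$ is compact and convex, and contains the ball of radius $\rho>0$ around $\theta^*$. The convex function $f:\R^n\to\R$ is $m$-strongly convex on $D$. Consequently, for $\theta\in D$ and $s\in\partial f(\theta)$,
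\begin{align}\label{strong}
s^\top(\theta-\theta^*)\ \ge\ f(\theta)-f^*+\frac m2\|\theta-\theta^*\|^2\ \ge\ m\|\theta-\theta^*\|^2 .
\end{align}

\noindent Assumption 2. Given the past, the law of $g_j$ depends only on $j$ and, measurably, on $\theta_j$. Its mean is $s_j=s(\theta_j)$ for a fixed Borel selection $s(\theta)\in\partial f(\theta)$, and under this law $E\{\|g_j-s_j\|^2\}\le\sigma^2$. This covers independent additive noise and independently drawn mini-batches.

\smallskip\noindent Assumption 3. $\|s(\theta)\|\le\sqrt M$ for $\theta\in D$. By Eq.~(\ref{strong}), $\|\theta-\theta^*\|\le G/m$ on $D$, and so $\rho\le G/m$.

\smallskip\noindent Assumption 4. There is $\epsilon\in(0,G]$ such that each law in Assumption 2 has a density bounded by $\epsilon^{-n}$, and its characteristic function $\widehat\mu$ satisfies
\begin{align}\label{cramer}
1-|\widehat\mu(\xi)|^2\ge\epsilon^2\min\{\|\xi\|^2,G^{-2}\}\qquad\text{for all }\xi\in\R^n .
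\end{align}

Assumptions 1--3 are essentially those of \cite{hwang}. Assumption 4 says that the noise is non-degenerate. It holds, for some $\epsilon$, for any i.i.d.\ additive noise with a bounded density. Indeed, the left side of Eq.~(\ref{cramer}) is then continuous, positive for $\xi\ne0$, comparable to $\|\xi\|^2$ near zero, and tends to one at infinity. If the noise has an independent $\mathcal N(0,\varsigma^2I)$ component, we can take $\epsilon=\varsigma/2$.

For a momentum weight $\eta\in[\frac12,1)$ we put
\begin{align}\label{beta}
\delta=1-\eta,\qquad \gamma_j=\frac{t_j}{\delta},\qquad \nu=\frac{nG^2}{\epsilon^2}\log\frac{eG}{\epsilon\delta},\qquad \beta=(\nu^4\delta)^{1/11}.
\end{align}
Here $\gamma_j$ is the effective step-size of SGM. Note that $\beta\to0$ as $\eta\to1$.

\medskip\noindent\textbf{Contributions}

\smallskip\noindent$\bullet$ For diminishing-to-zero step-sizes with $\gamma_j\sim\frac1{mj}$, the last iterate of SGM satisfies
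\begin{align*}
E\{\|\theta_N-\theta^*\|^2\}\le\frac{\sigma^2+C\beta G^2}{m^2N}
\end{align*}
for all $N$ beyond an explicit threshold (Theorem~\ref{main}). As $\eta\to1$, this gives the exact minimax constant $\sigma^2/m^2$ (Corollary~\ref{minimax}).

\smallskip\noindent$\bullet$ SG cannot achieve this. There is a two-dimensional ravine on which its error is at least of order $M/(m^2N)$ for all step-sizes $t_j\le1/m$. The same holds for every weighted average of the iterates when $t_j\le1/(2m)$ (Theorem~\ref{lower}). The advantage of SGM is therefore a factor of order at least $M/\sigma^2$.

\smallskip\noindent$\bullet$ For the constant-and-drop learning rate, a stage with effective step-size $a$ has error at most $(\sigma^2+C\beta G^2)a/(2m)$ (Theorem~\ref{stage}). The bound in \cite{hwang} is $2(M+\sigma^2)a/m$, and we show that SG does incur the term $Ma/m$.

\smallskip
Section~\ref{review} discusses earlier work. Section~\ref{analysis} states the results and explains the mechanism behind them, and Section~\ref{conclusion} describes their limits. The proofs are in the appendices.

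\section{Related works}\label{review}

We start with SG. Bounds of the form (\ref{classical}) are given in \cite{njls,rakhlin}. The order $1/N$ is optimal under noise \cite{agarwal}. It is also optimal with exact sub-gradients when the dimension is large relative to $N$ \cite{ny}, so a bound without $M$ is expected to involve the dimension. The optimal dimension-free anytime rate of the last iterate, in function value, was recently determined in \cite{defeo}. Averaged SG has the optimal asymptotic covariance on a fixed smooth problem \cite{pj}, and on a fixed non-smooth problem with an active manifold \cite{ddj}. These are statements about one function at a time, and Theorem~\ref{lower} shows that averaging is not optimal uniformly over our class. For Lipschitz convex problems, \cite{marsden} removes the Lipschitz constant from the leading term with a cutting plane method. Under a variance assumption alone, this costs a factor of the dimension.

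The usual analysis of SGM follows the extrapolated point $\theta_j+\frac{\eta}{1-\eta}(\theta_j-\theta_{j-1})$ \cite{ghadimi,sebbouh,tao}, and our Lemma~\ref{recursion} is a version of it. On non-smooth problems it gives bounds proportional to $M+\sigma^2$. The known gain is the removal of a logarithm from the function value of the last iterate. This is obtained with increasing momentum weights, and \cite{llo} shows that on Lipschitz convex functions the logarithm persists under a constant weight and standard step-sizes. For smooth objectives and small step-sizes, SGM is equivalent to SG with step-size $t_j/(1-\eta)$ \cite{yuan,wang}. Our results show that this equivalence fails for non-smooth objectives, however small the step-size.

For deterministic smooth problems, constant parameters do not give acceleration \cite{goujaud}. Orvieto \cite{orvieto} obtains faster rates under a Lipschitz Hessian by estimating the energy error of the heavy-ball step. He and Zhang \cite{hezhang} obtain faster rates on smooth convex functions by evaluating each gradient at a uniformly random time, so that $s_j^\top(\theta_j-\theta_{j-1})$, suitably scaled, is an unbiased estimate of a difference of function values. Random scaling plays a similar role in \cite{cutkosky}. These are the closest ideas to ours. In our setting, however, there is no smoothness and the parameters are deterministic, so the approximate unbiasedness has to be deduced from the dynamics.

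The proofs adapt several other known ideas. The summation by parts in Appendix~\ref{appC} is a virial identity of the kind used in \cite{yaida}. Deducing regularity from small entropy production follows the entropy method of \cite{gpv}. Passing regularity from velocity to position along straight lines is in the spirit of kinetic averaging lemmas \cite{glps}. The example in Appendix~\ref{appA} is related to Wolfe's zigzag example \cite{wolfe}.

\section{Convergence analysis}\label{analysis}

We first show that SG must pay for $M$. Its output may be any average $\bar\theta=\sum_{k=0}^N\alpha_k\theta_k$ with deterministic weights $\alpha_k\ge0$ of sum one.

\begin{thm}\label{lower}
Let $n\ge2$, let $D$ be the ball of radius $\frac{\sqrt M}{2m}$ around $\theta_0=0$, and let $\rho=\frac{\sqrt M}{4m}$. Let $g_j=s_j+\zeta_j$, where the $\zeta_j$ are independent, have mean zero, and satisfy $\|\zeta_j\|\le\sqrt M/16$.

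\noindent(i) For each $N\ge1$ there is a function satisfying Assumptions 1 and 3 on which SG has
\begin{align*}
E\{\|\bar\theta-\theta^*\|^2\}\ge10^{-7}\frac{M}{m^2N}.
\end{align*}
This holds for $\bar\theta=\theta_N$ under every deterministic sequence with $mt_j\in[0,1]$, and for every average $\bar\theta$ under every deterministic sequence with $mt_j\in[0,\frac12]$.

\noindent(ii) For each $a\in(0,\frac1{2m}]$ there is such a function on which SG with $t_j=a$ has $E\{\|\bar\theta-\theta^*\|^2\}\ge10^{-7}Ma/m$, for every $N$ and every average $\bar\theta$.
\end{thm}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

The noise in Theorem~\ref{lower} may be uniform on an arbitrarily small ball. Assumption 4 then holds, so the upper bounds below apply to the same problems.

We turn to SGM. Define
\begin{align*}
q_j=\frac{\theta_j-\theta_{j-1}}\delta,\qquad z_j=\theta_j-\theta^*+\eta q_j,\qquad b_j=f(\theta_{j-1})-f(\theta_j)+s_j^\top(\theta_j-\theta_{j-1})\ge0,
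\end{align*}
and the expectations
\begin{gather*}
R_j=E\{\|\theta_j-\theta^*\|^2\},\qquad Z_j=E\{\|z_j\|^2\},\qquad Q_j=E\{\|q_j\|^2\},\qquad F_j=E\{f(\theta_j)-f^*\},\\
S_j=E\{s_j^\top(\theta_j-\theta^*)\},\qquad X_j=E\Big\{\|s_j\|^2-\frac{2\eta\, b_j}{t_j}\Big\}.
\end{gather*}

\begin{lem}\label{recursion}
Under Assumptions 1--3, SGM satisfies $\sqrt{Q_{j+1}}\le\eta\sqrt{Q_j}+\gamma_jG$ and
\begin{align}
Z_{j+1}&\le Z_j-2\gamma_jS_j-\frac{2\eta\gamma_j}\delta(F_j-F_{j-1})+\gamma_j^2(\sigma^2+X_j),\label{recZ}\\
Q_{j+1}&\le\eta^2Q_j-\frac{2\eta\gamma_j}\delta(F_j-F_{j-1})+\gamma_j^2(\sigma^2+X_j).\label{recQ}
\end{align}
\end{lem}
\begin{proof}See Appendix~\ref{appB}.\end{proof}

Dropping the Bregman term $b_j$ gives $X_j\le M$, and hence the usual factor $M+\sigma^2$. The next lemma is the core of the paper. It shows that $b_j$ cancels almost all of $\|s_j\|^2$ on average. Let
\begin{align*}
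J=\lceil1/\delta\rceil,\qquad \cE_j=1+\frac{\delta Q_j}{\gamma_j^2G^2}+\frac{F_{j-1}}{\gamma_jG^2}.
\end{align*}
The quantity $\cE_j$ is a normalized energy, and its time average will be bounded by $C$.

\begin{lem}\label{key}
Suppose Assumptions 1--4 hold and $\{t_j\}$ is positive and non-increasing. Suppose that $t_{j+J}\ge\eta t_j$ and $\gamma_jG\le\delta\rho$ for all $j\ge j_1$. Then, for every $N$,
\begin{align*}
\sum_{j=0}^{N-1}X_j\le G^2(j_1+2J)+CG^2\sum_{j=j_1}^{N-1}\Big(\beta\cE_j+\frac{R_j}{\rho^2}\Big).
\end{align*}
\end{lem}
\begin{proof}See Appendix~\ref{appC}.\end{proof}

The reason is as follows. Each step has two Bregman gaps, one measured from each endpoint, and $b_j$ is one of them. Their sum is $(s_j-s_{j-1})^\top(\theta_j-\theta_{j-1})$. Summation by parts shows that this sum is close to $t_j\|s_j\|^2$ on average. It therefore suffices to show that the two gaps are equal on average. When a step crosses a kink of $f$, the gaps are proportional to the lengths of the two pieces into which the kink cuts the step. So we must exclude that the iterates synchronize with the kinks.

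This is where the noise enters. An update contracts phase-space volume only by the factor $\eta^n$, so the noise can produce little entropy per update. This forces the law of the velocity to be nearly smooth. A small relative change of velocity, carried along a straight line for many updates, shifts the iterates by a whole step. Hence the crossing position cannot have a systematic bias.

\subsection{Diminishing-to-zero step-sizes}

We use a constant momentum weight and step-sizes with $\sum_jt_j=\infty$ and $\sum_jt_j^2<\infty$. Given $\eta$, the step-sizes depend only on $m$.

\begin{thm}\label{main}
Suppose Assumptions 1--4 hold. Let $\eta=1-\delta\in[\frac12,1)$ and $t_j=\dfrac{\delta}{m(j+2/\delta)}$. Then, for every $\theta_0\in D$ and every $N\ge\dfrac{G^2}{m^2\rho^2\delta^3}$, SGM satisfies
\begin{align*}
E\{\|\theta_N-\theta^*\|^2\}\le\frac{\sigma^2+C\beta\,(M+\sigma^2)}{m^2N},
\end{align*}
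where $C$ is an absolute constant and $\beta$ is given by Eq.~(\ref{beta}).
\end{thm}
\begin{proof}See Appendix~\ref{appD}.\end{proof}

\begin{cor}\label{minimax}
Fix $n,m,M,\sigma,\rho,\epsilon$. For a budget of $N$ updates, run the method of Theorem~\ref{main} with $\eta=1-N^{-1/4}$.

\noindent(i) With the supremum taken over all problems satisfying Assumptions 1--4,
\begin{align*}
\limsup_{N\to\infty}\ \sup\ N\,E\{\|\theta_N-\theta^*\|^2\}\le\frac{\sigma^2}{m^2}.
\end{align*}
(ii) The same bound holds without Assumption 4 if an independent $\mathcal N(0,G^2N^{-1/32}I)$ vector is added to each $g_j$.

\noindent(iii) Let $D$ and $\rho$ be as in Theorem~\ref{lower}, and let the noise be $\mathcal N(0,\sigma^2I/n)$. Every algorithm that uses $N$ stochastic sub-gradients has worst-case mean-squared error at least $\sigma^2/\big(m^2(N+16\pi^2\sigma^2/M)\big)$. Thus the constant in (i) is optimal.
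\end{cor}
\begin{proof}See Appendix~\ref{appD}.\end{proof}

\subsection{Constant-and-drop step-sizes}

A stage starts at any point of $D$ with zero momentum, keeps its parameters fixed, and returns the average of its iterates.

\begin{thm}\label{stage}
Suppose Assumptions 1--4 hold. Let $\eta=1-\delta\in[\frac12,1)$ and $t_j=\delta a$, where $0<a\le m\rho^2\delta^2/G^2$. For $N\ge1/(\delta m^2a^2)$, the average $\bar\theta=\frac1N\sum_{j<N}\theta_j$ of SGM satisfies
\begin{align*}
E\{f(\bar\theta)-f^*\}\le\frac{\sigma^2+C\beta G^2}{2}\,a,\qquad E\{\|\bar\theta-\theta^*\|^2\}\le\frac{\sigma^2+C\beta G^2}{2m}\,a .
\end{align*}
\end{thm}
\begin{proof}See Appendix~\ref{appE}.\end{proof}

By Theorem~\ref{lower}(ii), SG with the same effective step-size $a$ can stall at an error of order $Ma/m$. Applying Theorem~\ref{stage} to each stage gives the following.

\begin{cor}
Suppose Assumptions 1--4 hold. Let stage $i$ have effective step-size $a_i$, momentum weight $1-\delta_i$, and length at least $1/(\delta_im^2a_i^2)$. If $\delta_i\to0$ and $a_i/\delta_i^2\to0$, then the stage averages satisfy
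\begin{align*}
\limsup_{i\to\infty}\frac{E\{\|\bar\theta_i-\theta^*\|^2\}}{a_i}\le\frac{\sigma^2}{2m}.
\end{align*}
\end{cor}

\section{Conclusions and discussions}\label{conclusion}

On non-smooth strongly convex functions, SG and SGM have the same worst-case order $1/N$ but different constants. The constant of SG contains the sub-gradient bound. The constant of SGM approaches the statistical optimum as the momentum weight approaches one. The gain requires no change to the update when the noise is non-degenerate.

The result has three limits. First, $\beta$ is small only when $1-\eta$ is small compared with $\nu^{-4}$. We do not claim that this threshold or the exponent $1/11$ is sharp, and the theorems give no numerical guarantee for $\eta=0.9$ in a large model. Second, the proof needs an interior minimizer, because an active projection destroys phase-space volume. Third, for degenerate noise we obtain the optimal constant only after adding a vanishing Gaussian perturbation. The sharp dependence on $n$ and $1-\eta$, and the case of a boundary minimizer, remain open.

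\appendix

\section{Proof of Theorem~\ref{lower}}\label{appA}

By scaling we may take $m=1$ and $M=16$. Then $D$ has radius $2$ and $\|\zeta_j\|\le\frac14$. Let $x,y$ be the first two coordinates of $\theta$. For $0<\kappa\le\frac12$ put
\begin{align*}
f(\theta)=\tfrac12\|\theta\|^2+\max\big\{\tfrac54|x|,\ |x|+\kappa(\kappa-y)\big\}.
\end{align*}
Its minimizer is $(0,\kappa,0,\dots,0)$, and Assumptions 1 and 3 hold with $\rho=1$. Let $I$ be the indicator of the strip $|x|<4\kappa(\kappa-y)$, where the second branch is the larger one. With $\operatorname{sgn}0=1$, choose
\begin{align*}
s(\theta)=\theta+\big(\tfrac{5-I}4\operatorname{sgn}x,\ -\kappa I,\ 0,\dots,0\big).
\end{align*}
Each update is a convex combination of $\theta_j$ and a point of norm at most $\frac32$, so the projection is never active.

We may assume
\begin{align}\label{smallx}
\sum_k\alpha_kE\{|x_k|\}\le\tfrac34 .
\end{align}
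For the last iterate, the conclusion is immediate if Eq.~(\ref{smallx}) fails. If all $t_j\le\frac12$, then $-\frac34\le x_{j+1}\operatorname{sgn}x_j\le|x_j|$, so $|x_j|\le\frac34$ for all $j$.

Define $p_N=\alpha_N$ and $p_j=\alpha_j+(1-t_j)p_{j+1}\in[0,1]$. Any sequence with $u_0=0$ and $u_{j+1}=(1-t_j)u_j+d_j$ satisfies
\begin{align}\label{adjoint}
\sum_k\alpha_ku_k=\sum_{j<N}p_{j+1}d_j .
\end{align}
Taking $d_j=t_j$ gives $\sum_jt_jp_{j+1}\le1$. Let $\Pi=\sum_jt_jp_{j+1}E\{I_j\}$. Since $y_{j+1}=(1-t_j)y_j+t_j\kappa I_j-t_j\zeta_j^{(2)}$, we have $E\{\bar y\}=\kappa\Pi$.

By Jensen's inequality,
\begin{align*}
E\{|x_{j+1}|\mid\theta_j\}\ge\big|(1-t_j)|x_j|-t_j\tfrac{5-I_j}4\big|\ge(1-t_j)|x_j|+t_j\tfrac{9I_j-5}4-2(1-t_j)|x_j|I_j .
\end{align*}
Let $y^0_j$ solve the recursion for $y_j$ without the term $t_j\kappa I_j$, and let $v_j^2=E\{(y_j^0)^2\}$. Then $y_j\ge y_j^0$, so $E\{|x_j|I_j\}\le4\kappa(\kappa+v_j)$. Eqs.~(\ref{smallx}) and (\ref{adjoint}) now give
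\begin{align*}
\frac{9\Pi-5}4\le\frac34+\omega,\qquad \omega=8\kappa\sum_{j<N}(1-t_j)p_{j+1}(\kappa+v_j).
\end{align*}
If $\omega\le\frac18$, then $\Pi\le\frac{17}{18}$, and therefore
\begin{align}\label{bias}
E\{(\bar y-\kappa)^2\}\ge\kappa^2/324 .
\end{align}

(i) Take $\kappa^2=\frac1{192N}$. We may assume $E\{(\bar y-\kappa)^2\}\le\kappa^2$, since otherwise Eq.~(\ref{bias}) holds. As $0\le\bar y-\bar y^0\le\kappa$, it follows that $E\{(\bar y^0)^2\}\le4\kappa^2$. The coefficient of $-\zeta_i^{(2)}$ in $p_jy_j^0$ is $t_ip_j\prod_{i<l<j}(1-t_l)$ for $i<j$. This is at most $t_ip_{i+1}$, its coefficient in $\bar y^0$. The noise terms are orthogonal, so $p_jv_j\le2\kappa$. Using $(1-t_j)p_{j+1}\le p_j$, we get $\omega\le24N\kappa^2=\frac18$.

(ii) Take $\kappa=\sqrt a/32$. Here $v_j^2\le a/16$ and $\sum_jp_{j+1}\le1/a$, so $\omega\le\frac9{128}<\frac18$.

In both cases Eq.~(\ref{bias}) gives the stated bound with $M=16$. \qed

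\section{Proof of Lemma~\ref{recursion}}\label{appB}

Write the point before projection in Eq.~(\ref{SGM}) as $\theta_{j+1}+\delta e_j$. Then $e_j^\top(\theta_{j+1}-\theta)\ge0$ for all $\theta\in D$. Taking $\theta=\theta_j$ and $\theta=\theta^*$ shows that $e_j^\top q_{j+1}\ge0$ and $e_j^\top z_{j+1}\ge0$. The update reads
\begin{align*}
q_{j+1}+e_j=\eta q_j-\gamma_jg_j,\qquad z_{j+1}+e_j=z_j-\gamma_jg_j .
\end{align*}
Hence $\|q_{j+1}\|\le\|\eta q_j-\gamma_jg_j\|$ and $\|z_{j+1}\|\le\|z_j-\gamma_jg_j\|$. The first claim follows from Minkowski's inequality. For Eqs.~(\ref{recZ}) and (\ref{recQ}), expand the squares and use
\begin{align*}
E\{\|g_j\|^2\}\le E\{\|s_j\|^2\}+\sigma^2,\qquad \delta\,s_j^\top q_j=f(\theta_j)-f(\theta_{j-1})+b_j .
\end{align*}
\qed

\section{Proof of Lemma~\ref{key}}\label{appC}

It suffices to prove, for each $j\ge j_1$, that
\begin{align}\label{window}
\frac1J\sum_{i=0}^{J-1}X_{j+i}\le CG^2\Big(\beta\cE_j+\frac{R_j}{\rho^2}\Big).
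\end{align}
Indeed, add these inequalities over $j_1\le j\le N-J$. Each $X_i$ with $i<N$ receives a weight in $[0,1]$, and the weight is one for all but at most $j_1+2J$ indices. The missing part is bounded using $X_i\le G^2$.

\subsection*{Step 1. The iteration without projection}

Replace $f$ by $\sup_{\theta\in D}\{f(\theta)+s(\theta)^\top(\,\cdot-\theta)\}$. This function is convex and $\sqrt M$-Lipschitz on $\R^n$. It agrees with $f$ on $D$ and has $s(\theta)$ as a sub-gradient there. Since $\theta^*$ is interior, its minimum is $f^*$. Outside $D$, let $s$ be its sub-gradient of least norm, and let the noise have the law that it has at $\theta^*$. The bounds in Assumptions 2--4 then hold on all of $\R^n$.

Fix $j\ge j_1$ and condition on $\theta_0,\dots,\theta_j$. Translate so that $\theta^*=0$ and $f^*=0$. Divide lengths by $t_jG$, function values by $t_jG^2$, and sub-gradients and $\epsilon$ by $G$. In these units $f\ge0$ is $1$-Lipschitz, the stochastic sub-gradients have conditional second moment at most $1$, and $\nu=n\epsilon^{-2}\log\frac e{\epsilon\delta}$.

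Let $x_{-1},x_0$ be the rescaled $\theta_{j-1},\theta_j$, and put $\tau_i=t_{j+i}/t_j\in[\eta,1]$. For $0\le i<J$ run
\begin{align*}
w_i=\eta w_{i-1}-\tau_ig_i,\qquad x_{i+1}=x_i+w_i,\qquad w_{-1}=x_0-x_{-1}.
\end{align*}
In the rest of this appendix, $g_i$, $s_i$ and $b_i$ refer to this iteration. Put
\begin{align*}
\cE=1+\delta\|w_{-1}\|^2+\delta f(x_{-1}),
\end{align*}
whose mean before conditioning is $\cE_j$. We prove the conditional form of Eq.~(\ref{window}), with $\cE$ and $\|\theta_j-\theta^*\|^2$ on the right. That form is trivial when $\beta\cE>\frac12$, so assume $\beta\cE\le\frac12$. Steps 2--5 show that
\begin{align}\label{free}
\sum_{i=0}^{J-1}E\{\|s_i\|^2-2b_i\}\le C\beta\cE J,
\end{align}
and Step 6 restores the projection.

Set
\begin{align*}
r=(\delta\beta)^{-1/2},\qquad L=\lceil\sqrt r\,\rceil,\qquad \mathcal I=\{L,\dots,J-2L\}.
\end{align*}
From $\delta\le\nu^4\delta=\beta^{11}$ and $\beta\le\frac12$ we obtain
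\begin{align}\label{params}
8\le L\le r\le\frac{\beta^5}\delta,\qquad \frac1r\le\beta,\qquad \eta^L\ge\frac12,\qquad \frac{\nu}{\sqrt r}=\beta^3,\qquad \sqrt{\nu\delta}\,r^{3/4}=\beta .
\end{align}

Convexity gives $s_i^\top w_{i-1}\ge f(x_i)-f(x_{i-1})$. Since $\tau_i$ is non-increasing and $f\ge0$, the mean of $\|w_{i-1}\|^2+2\eta\tau_if(x_{i-1})$ increases by at most $1$ per update. As $\delta\cE\le\beta^{10}$, this gives
\begin{align}\label{moments}
E\{\|w_i\|^2\}\le C\cE/\delta,\qquad \delta E\{\|w_i\|\}\le C\beta\qquad(-1\le i<J).
\end{align}
In particular, $\Delta_i=w_i-w_{i-1}=-\delta w_{i-1}-\tau_ig_i$ satisfies $E\{\|\Delta_i\|\}\le C$.

\subsection*{Step 2. The sum of the two Bregman gaps}

For $(x,w)\in\R^{2n}$ define
\begin{align*}
B(x,w)&=(s(x+w)-s(x))^\top w,\\
A(x,w)&=2\big(f(x+w)-f(x)\big)-(s(x+w)+s(x))^\top w,\\
\chi(w)&=\min\{1,(2-\|w\|/r)_+\}.
\end{align*}
Here $B$ is the sum and $A$ is the difference of the two non-negative Bregman gaps between $x$ and $x+w$. Thus $|A|\le B$. Write
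\begin{align*}
Y_i=(x_i,\eta w_{i-1}),\qquad Y_i^+=(x_i,w_i),\qquad \Phi(x,w)=(x+w,\eta w),
\end{align*}
so that $Y_{i+1}=\Phi(Y_i^+)$. Then
\begin{align}\label{split}
2b_{i+1}=(B-A)(Y_i^+)\ge(\chi B)(Y_i^+)-(\chi A)(Y_i^+).
\end{align}

The map $V(w)=\chi(w)w$ is $3$-Lipschitz and bounded by $2r$. Summation by parts gives
\begin{align*}
\sum_{i\in\mathcal I}(\chi B)(Y_i^+)=\sum_{i\in\mathcal I}(s_{i+1}-s_i)^\top V(w_i)\ge-4r-\sum_{i\in\mathcal I}s_i^\top\big(V(w_i)-V(w_{i-1})\big).
\end{align*}
We have $V(w_i)-V(w_{i-1})=\Delta_i$ unless $\|w_{i-1}\|>r/2$ or $\|g_i\|>r/2$. In all cases the two sides differ by at most $4\|\Delta_i\|$. By Eq.~(\ref{moments}), the expected norm of their difference is at most
\begin{align*}
C\big(\delta E\{\|w_{i-1}\|\}+r^{-2}E\{\|w_{i-1}\|^2\}+r^{-1}\big)\le C\beta\cE .
\end{align*}
Also, $-E\{s_i^\top\Delta_i\}=\tau_iE\{\|s_i\|^2\}+\delta E\{s_i^\top w_{i-1}\}\ge E\{\|s_i\|^2\}-C\beta$. Since $r\le\beta J$,
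\begin{align}\label{virial}
\sum_{i\in\mathcal I}E\{(\chi B)(Y_i^+)\}\ge\sum_{i\in\mathcal I}E\{\|s_i\|^2\}-C\beta\cE J .
\end{align}
At most $3L\le3\beta J$ indices lie outside $\mathcal I$, and every $b_i$ is non-negative. By Eqs.~(\ref{split}) and (\ref{virial}), Eq.~(\ref{free}) therefore follows once we show
\begin{align}\label{target}
\sum_{i\in\mathcal I}E\{(\chi A)(Y_i^+)\}\le C\beta J .
\end{align}

\subsection*{Step 3. Entropy and regularity in the velocity}

By Assumption 4, $Y_1^+$ has a density bounded by $(2/\epsilon)^{2n}$. The map $\Phi$ is linear with determinant $\eta^n$. The passage from $Y_i$ to $Y_i^+$ is, for each fixed $x$, a convolution in $w$. Hence $Y_i$ and $Y_i^+$ have bounded densities for $i\ge2$. They have finite second moments, so their differential entropies $h(\cdot)$ are finite.

Let $\iota_i=h(Y_i^+)-h(Y_i)$. We have $h(Y_{i+1})=h(Y_i^+)+n\log\eta$ and $h(Y_1^+)\ge2n\log(\epsilon/2)$. By Eq.~(\ref{moments}) and $\cE\le1/\delta$, the second moment of $Y_{J-1}^+$ about $(x_0,0)$ is at most $C\delta^{-4}$. The Gaussian entropy bound then gives $h(Y^+_{J-1})\le n\log(C\delta^{-4})$. Therefore
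\begin{align}\label{budget}
\sum_{i=2}^{J-1}\iota_i=h(Y_{J-1}^+)-h(Y_1^+)+(J-2)\,n\log\frac1\eta\le Cn\log\frac e{\epsilon\delta}=C\epsilon^2\nu .
\end{align}

Fix $2\le i<J$. Let $\psi$ and $\psi_1$ be the square roots of the densities of $Y_i$ and $Y_i^+$. Let $\mu_x$ be the law of $g_i$ given $x_i=x$, and put $\psi_g(x,w)=\psi(x,w+\tau_ig)$. By Assumption 2, $\psi_1^2=\int\psi_g^2\,\mu_x(dg)$. Relative entropy dominates the squared Hellinger distance, so
\begin{align*}
\iota_i=\iiint\psi_g^2\log\frac{\psi_g^2}{\psi_1^2}\,dw\,\mu_x(dg)\,dx\ \ge\ \iiint(\psi_g-\psi_1)^2\,dw\,\mu_x(dg)\,dx .
\end{align*}
The right side can only decrease if $\psi_1$ is replaced by the mean $\int\psi_g\,\mu_x(dg)$. Let $\widehat\psi$ be the unitary Fourier transform of $\psi$ in $w$. Plancherel's identity, Eq.~(\ref{cramer}) and $\tau_i\ge\frac12$ give
\begin{align}\label{fourier}
\iota_i\ge\iint\big(1-|\widehat\mu_x(\tau_i\xi)|^2\big)|\widehat\psi|^2\,d\xi\,dx\ge\frac{\epsilon^2}4\iint\min\{\|\xi\|^2,1\}\,|\widehat\psi|^2\,d\xi\,dx .
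\end{align}

Put $a_i=\sqrt{\iota_i}/\epsilon$. Let $\psi_2$ be the real function whose transform is $\widehat\psi\,1_{\{\|\xi\|\le1\}}$; it is smooth in $w$. With $\|\cdot\|_2$ the norm of $L^2(\R^{2n})$, we obtain
\begin{align}\label{regular}
\sum_{i\in\mathcal I}a_i^2\le C\nu,\qquad \|\psi_2-\psi\|_2\le2a_i,\qquad \|\nabla_w\psi_2\|_2\le2a_i,\qquad \|\psi_1-\psi\|_2\le4a_i .
\end{align}
The first three bounds follow directly from Eqs.~(\ref{budget}) and (\ref{fourier}). For the last, Minkowski's inequality gives $(\psi_1-\psi)^2\le\int(\psi_g-\psi)^2\mu_x(dg)$ pointwise. By Plancherel's identity, the integral of the right side is at most $\iint\min\{\|\xi\|^2,4\}|\widehat\psi|^2\le16a_i^2$.

\subsection*{Step 4. The difference of the two Bregman gaps}

We decompose $\chi A$ into a telescoping term, a derivative in $w$, and a small remainder. This step is deterministic.

Write $\varphi(v)=f(x+vw)$, and define
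\begin{align*}
\Theta(x,w)=\varphi(0)+\varphi(1)-2\int_0^1\varphi(v)\,dv=\int_0^1(2v-1)\varphi'(v)\,dv .
\end{align*}
The function $\Theta$ is Lipschitz, and $0\le\Theta\le B$ because $\varphi'$ is non-decreasing. If $f$ is differentiable at $x$ and at $x+w$, then for every $\lambda\in\R$,
\begin{align}\label{derivative}
\frac d{du}\Theta\big(x+u\lambda w,(1+u)w\big)\Big|_{u=0}=-\lambda A(x,w)+\int_0^12v\big(\varphi'(1)-\varphi'(v)\big)dv .
\end{align}
The last integral lies in $[0,B(x,w)]$.

We have $\Phi^k(x,w)=(x+(1+\eta+\dots+\eta^{k-1})w,\ \eta^kw)$. Replacing $w$ by $(1+u)w$ moves $(x',w')=\Phi^k(x,w)$ to $(x'+u\lambda_kw',(1+u)w')$, where
\begin{align*}
\lambda_k=\eta^{-1}+\dots+\eta^{-k}\ge k,\qquad\lambda_0=0.
\end{align*}
Let $\Lambda=\sum_{k<L}\lambda_k$, so that $\Lambda\ge L^2/4\ge r/4$. Let $c_k=\Lambda^{-1}\sum_{k<l<L}\lambda_l\in[0,1]$. With all sums over $0\le k<L$, define
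\begin{align*}
\Psi&=\frac1\Lambda\sum_k\lambda_k\,(\chi A)\circ\Phi^k,& \Gamma&=\sum_kc_k\,(\chi A)\circ\Phi^k,\\
\Xi&=\sum_k(\chi\Theta)\circ\Phi^k,& H&=1_{\{\|w\|\le4r\}}\sum_kB\circ\Phi^k .
\end{align*}
Since $\eta^L\ge\frac12$, each of $|\Psi|$, $|\Gamma|$ and $|\Xi|$ is at most $H$. By the choice of $c_k$,
\begin{align}\label{cobound}
\chi A=\Psi+\Gamma-\Gamma\circ\Phi .
\end{align}
Eq.~(\ref{derivative}) and $|w^\top\nabla\chi|\le2$ give
\begin{align}\label{dilation}
\big|\Lambda\Psi+w^\top\nabla_w\Xi\big|\le3H\qquad\text{almost everywhere.}
\end{align}

Finally we bound $H$. The term $B\circ\Phi^k$ equals $\eta^k$ times an increment of the slope of $\varphi$, and these increments are taken over consecutive subintervals of $[0,L]$. The slope of $\varphi$ is monotone and bounded in absolute value by $\|w\|$. Hence
\begin{align}\label{envelope}
H\le8r,\qquad H\le K:=\frac{\varphi(2L)-\varphi(L)}L-\frac{\varphi(0)-\varphi(-L)}L .
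\end{align}

\subsection*{Step 5. Proof of Eq.~(\ref{target})}

We first estimate $K$ along the iteration. Let $i\in\mathcal I$ and $-L\le k\le2L$. The vector $x_{i+k}-(x_i+k\eta w_{i-1})$ is a sum of $|k|$ terms $\pm(w_l-\eta w_{i-1})$ with $|l-i|\le2L$. Each has expected norm at most $CL$, by Eq.~(\ref{moments}) and the bound on $\Delta_l$. Since $f$ is $1$-Lipschitz,
\begin{align*}
E\{K(Y_i)\}\le CL+d_{i+2L}-d_i,\qquad d_i=\frac1LE\{f(x_i)-f(x_{i-L})\}.
\end{align*}
By Eq.~(\ref{moments}), $|d_i|\le C/\delta$. The sum of $d_{i+2L}-d_i$ over $\mathcal I$ telescopes to at most $4L$ such terms. Thus $\sum_{\mathcal I}E\{K(Y_i)\}\le CLJ$.

Put $K_i=E\{K(Y_i)\}+ra_i^2$. Eq.~(\ref{params}) gives $r\nu=\beta^3r^{3/2}\le LJ$, so
\begin{align}\label{sumK}
\sum_{i\in\mathcal I}K_i\le CLJ .
\end{align}

Fix $i\in\mathcal I$, and let $\psi'$ be any of $\psi,\psi_1,\psi_2$. Eqs.~(\ref{regular}) and (\ref{envelope}) give
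\begin{align*}
\int H\psi'^2\le2\int H\psi^2+16r\|\psi'-\psi\|_2^2\le CK_i,\qquad \|H\psi'\|_2\le C\sqrt{rK_i}.
\end{align*}
Consequently, for every measurable $\Omega$ with $|\Omega|\le H$,
\begin{align}\label{change}
\Big|\int\Omega\,(\psi'^2-\psi^2)\Big|\le\|\psi'-\psi\|_2\big(\|H\psi'\|_2+\|H\psi\|_2\big)\le Ca_i\sqrt{rK_i}.
\end{align}

For each $x$, the function $\Xi(x,\cdot)$ is Lipschitz and supported in $\|w\|\le4r$. We may therefore integrate by parts in $w$, and Eq.~(\ref{dilation}) yields
\begin{align*}
\Lambda\int\Psi\psi_2^2\le3\int H\psi_2^2+\int\Xi\,\big(n\psi_2^2+2\psi_2\,w^\top\nabla_w\psi_2\big)\le CnK_i+Cr\,a_i\sqrt{rK_i}.
\end{align*}
Divide by $\Lambda\ge r/4$. Then apply Eq.~(\ref{change}) to $\Psi$, to pass from $\psi_2$ to $\psi$ and from $\psi$ to $\psi_1$. Apply it also to $\Gamma$. This gives
\begin{align*}
E\{\Psi(Y_i^+)\}+E\{\Gamma(Y_i^+)-\Gamma(Y_i)\}\le C\Big(\frac{nK_i}r+a_i\sqrt{rK_i}\Big).
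\end{align*}

By Eq.~(\ref{cobound}),
\begin{align*}
(\chi A)(Y_i^+)=\Psi(Y_i^+)+\big[\Gamma(Y_i^+)-\Gamma(Y_i)\big]+\big[\Gamma(Y_i)-\Gamma(Y_{i+1})\big].
\end{align*}
Summed over $\mathcal I$, the last bracket telescopes to at most $16r$. We now use the Cauchy--Schwarz inequality with Eqs.~(\ref{regular}) and (\ref{sumK}), and then $n\le\nu$, $L\le2\sqrt r$ and $J\ge1/\delta$:
\begin{align*}
\sum_{i\in\mathcal I}E\{(\chi A)(Y_i^+)\}\le C\Big(r+\frac{nLJ}r+\sqrt{\nu rLJ}\Big)\le CJ\Big(\delta r+\frac\nu{\sqrt r}+\sqrt{\nu\delta}\,r^{3/4}\Big).
\end{align*}
By Eq.~(\ref{params}), this is at most $C\beta J$. This proves Eq.~(\ref{target}), and hence Eq.~(\ref{free}).

\subsection*{Step 6. Restoring the projection}

Let $T\ge1$ be the first index at which $x_T$ lies outside the rescaled domain, with $T=\infty$ if there is none. Couple the two iterations so that they agree at all indices $i<T$. Denote by $\tilde s_i$ and $\tilde b_i$ the rescaled quantities of the projected iteration at time $j+i$. Since $\|\tilde s_i\|\le1$ and $\tilde b_i\ge0$,
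\begin{align*}
\sum_{i<J}\big(\|\tilde s_i\|^2-2\tilde b_i\big)\le\sum_{i<J}\big(\|s_i\|^2-2b_i\big)+1_{\{T<J\}}\Big(J+2\sum_{i=T}^{J-1}b_i\Big).
\end{align*}
On the event $\{T<J\}$, substituting $w_{i-1}=w_{J-1}-\sum_{l=i}^{J-1}\Delta_l$ and summing over $i$ first gives
\begin{align*}
\sum_{i=T}^{J-1}b_i\le\sum_{i=T}^{J-1}(s_i-s_{i-1})^\top w_{i-1}\le2\|w_{J-1}\|+2\sum_{l=T}^{J-1}\|\Delta_l\| .
\end{align*}
The event $\{T\le l\}$ is determined before $g_l$ is drawn. Hence Eqs.~(\ref{free}) and (\ref{moments}) give
\begin{align*}
\sum_{i<J}E\{\|\tilde s_i\|^2-2\tilde b_i\}\le CJ\big(\beta\cE+\Pr\{T<J\}\big).
\end{align*}

In the original units, $T<J$ implies $\|\theta_j-\theta^*\|+t_jG\sum_{i<J}\|w_i\|\ge\rho$. By Markov's inequality, Eq.~(\ref{moments}) and $\gamma_jG\le\delta\rho$,
\begin{align*}
\Pr\{T<J\}\le\frac{2\|\theta_j-\theta^*\|^2}{\rho^2}+\frac{C\gamma_j^2G^2\cE}{\delta\rho^2}\le\frac{2\|\theta_j-\theta^*\|^2}{\rho^2}+C\delta\cE .
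\end{align*}
Finally, $X_{j+i}/G^2$ is the mean of $\|\tilde s_i\|^2-2\eta\tilde b_i/\tau_i$, which is at most $\delta+\eta(\|\tilde s_i\|^2-2\tilde b_i)$. Removing the conditioning gives Eq.~(\ref{window}). \qed

\section{Proofs of Theorem~\ref{main} and Corollary~\ref{minimax}}\label{appD}

\emph{Theorem~\ref{main}.} By translation and scaling, take $\theta^*=0$, $f^*=0$ and $m=G=1$. Then $f(\theta)\le\|\theta\|\le1$ on $D$, $S_j\ge\max\{R_j,F_j\}$, $\sigma^2+X_j\le1$, and $N\ge\rho^{-2}\delta^{-3}\ge\delta^{-3}$. Put $k_j=j+2/\delta=1/\gamma_j$ and $\ell=(\log N)/\delta$. We have
\begin{align}\label{ell}
\sum_{j<N}\frac1{k_j}\le\log N,\qquad \ell^2\log N\le CN,\qquad \frac\ell{\sqrt N}\le\frac{\log N}{N^{1/6}}\le C\delta^{1/3}.
\end{align}
Since $\gamma_{j+1}\ge(1-\delta/2)\gamma_j$, the first claim of Lemma~\ref{recursion} gives $\sqrt{Q_j}\le2/(\delta k_j)$ by induction. From $\theta_j=z_j-\eta q_j$ and $\theta_{j-1}=z_j-q_j$ we then get
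\begin{align}\label{compare}
Z_j-R_j\le\frac{4\sqrt{Z_j}}{\delta k_j},\qquad \max\{\sqrt{R_j},F_{j-1}\}\le\sqrt{Z_j}+\frac2{\delta k_j}.
\end{align}

Let $U_j=(k_j-1)^2Z_j+\frac{2\eta}\delta(k_j-1)F_{j-1}$. Then $U_0\le8/\delta^2$ and $\sqrt{Z_j}\le2\sqrt{U_j}/k_j$. Multiplying Eq.~(\ref{recZ}) by $k_j^2$ gives
\begin{align*}
U_{j+1}\le U_j+(2k_j-1)Z_j-2k_jS_j+\frac{2\eta}\delta F_{j-1}+\sigma^2+X_j .
\end{align*}
With Eq.~(\ref{compare}), this implies
\begin{align}\label{Urec}
U_{j+1}+2k_j(S_j-R_j)\le U_j+\sigma^2+X_j+\frac1{k_j}\Big(\frac{20\sqrt{U_j}}\delta+\frac4{\delta^2}\Big).
\end{align}
For $j\le N$, the number $\bar U=\max_{i\le j}U_i$ therefore satisfies $\bar U\le j+12\ell^2+20\ell\sqrt{\bar U}$. Hence
\begin{align}\label{apriori}
U_j\le C(j+\ell^2),\qquad R_j\le\frac{C(j+\ell^2)}{k_j^2}\qquad(j\le N).
\end{align}
Summing Eq.~(\ref{Urec}) and using Eq.~(\ref{ell}) gives
\begin{align}\label{Usum}
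U_N+2\sum_{j<N}k_j(S_j-R_j)\le N\sigma^2+\sum_{j<N}X_j+C\delta^{1/3}N .
\end{align}

Next we bound the energy. Eqs.~(\ref{ell}) and (\ref{apriori}) give $\sum_{j<N}k_jR_j\le CN$. Then Eq.~(\ref{Usum}) gives $\sum_{j<N}k_jS_j\le CN$, and so $\sum_{j<N}k_jF_{j-1}\le CN$. Multiply Eq.~(\ref{recQ}) by $k_j^2$, use $\eta^2k_j^2\le(k_j-1)^2-\delta k_j^2/2$, and sum over $j$. This gives
\begin{align*}
\frac\delta2\sum_{j<N}k_j^2Q_j\le\frac4{\delta^2}+\frac2\delta\sum_{j<N}F_{j-1}+N\le CN,
\end{align*}
where the last step uses $2/\delta\le k_j$. Thus $\sum_{j<N}\cE_j\le CN$.

We claim that $\sum_{j<N}X_j\le C\beta N$. This is trivial if $\beta>\frac12$. Otherwise $2\delta\le\beta$, and we take $j_1=\lceil\beta N\rceil$. For $j\ge j_1$ we have $k_j\ge2/(\rho\delta)^2$. Hence $t_{j+J}/t_j\ge1-J/k_j\ge\eta$ and $\gamma_j\le\delta\rho$, so Lemma~\ref{key} applies. By Eq.~(\ref{apriori}),
\begin{align*}
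\sum_{j=j_1}^{N-1}\frac{R_j}{\rho^2}\le\frac{C}{\beta\rho^2}\le\frac{C\delta^3N}{\beta}\le C\beta N .
\end{align*}
Since also $j_1+2J\le C\beta N$, the claim follows.

Eq.~(\ref{Usum}) and $\delta^{1/3}\le\beta$ now give $U_N\le N(\sigma^2+C\beta)$. Finally, by Eqs.~(\ref{ell}), (\ref{compare}) and (\ref{apriori}),
\begin{align*}
N^2R_N\le\big(\sqrt{U_N}+2/\delta\big)^2\le U_N+C\delta^{1/3}N\le N(\sigma^2+C\beta).
\end{align*}
\qed

\medskip\noindent\emph{Corollary~\ref{minimax}.} (i) With $\delta=N^{-1/4}$, the condition on $N$ in Theorem~\ref{main} holds for all large $N$, and $\beta\to0$.

(ii) The new variance bound tends to $\sigma^2$, and Assumption 4 holds with $\epsilon=GN^{-1/64}/2$. Thus $\nu^4\delta=\mathcal O(N^{-1/8}\log^4N)\to0$.

(iii) Take $f(\theta)=\frac m2\|\theta-\theta^*\|^2$ with $\theta^*\in[-c,c]^n$, where $c=\sqrt M/(4m\sqrt n)$. Each query is equivalent to one observation from $\mathcal N(\theta^*,\frac{\sigma^2}{nm^2}I)$. Give the coordinates of $\theta^*$ independent priors with density $c^{-1}\cos^2(\frac{\pi u}{2c})$, whose Fisher information is $\pi^2/c^2$. By the van Trees inequality \cite{gill}, the Bayes risk of one coordinate is at least the reciprocal of the sum of the Fisher informations of the sample and of the prior. This equals $(Nnm^2/\sigma^2+\pi^2/c^2)^{-1}$. Summing over the $n$ coordinates gives the claim. \qed

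\section{Proof of Theorem~\ref{stage}}\label{appE}

Normalize as in Appendix~\ref{appD}. Then $\gamma_j=a\le\rho^2\delta^2$ and $\delta a^2N\ge1$. We have $Z_0\le1$, $Q_0=0$, and $F_{-1}=F_0\le1$. Summing Eqs.~(\ref{recZ}) and (\ref{recQ}) gives
\begin{align}
2a\sum_{j<N}S_j&\le1+\frac{2a}\delta+a^2\sum_{j<N}(\sigma^2+X_j)\le a^2\Big(2\delta N+N\sigma^2+\sum_{j<N}X_j\Big),\label{Ssum}\\
\delta\sum_{j<N}Q_j&\le\frac{2a}\delta+a^2N\le2a^2N .\nonumber
\end{align}
Using $\sigma^2+X_j\le1$ in Eq.~(\ref{Ssum}), we get $\sum_{j<N}S_j\le aN$. It follows that $\sum_{j<N}\cE_j\le CN$ and $\sum_{j<N}R_j/\rho^2\le\delta^2N$.

Lemma~\ref{key} applies with $j_1=0$, and $J\le2a^2N\le2\beta N$. Hence $\sum_{j<N}X_j\le C\beta N$. Substituting this into Eq.~(\ref{Ssum}) gives
\begin{align*}
\frac1N\sum_{j<N}S_j\le\frac a2\,(\sigma^2+C\beta).
\end{align*}
Both claims now follow from Eq.~(\ref{strong}) and Jensen's inequality. \qed

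\end{document}
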